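\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\begin{document}
\title{The Cost of Choosing Speeds in Multiprocessor Job Systems with Energy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Choosing Speeds under Energy Constraint}
\institute{}
\maketitle

\begin{abstract}
Multiprocessor jobs are to be scheduled within an energy budget so that the total weighted
completion time is minimum. A processor at speed $s$ draws power $s^\alpha$.
A natural method first derives the job durations from a lower bound and then runs a
fixed-speed algorithm. The bound is a convex program once the order of the jobs is known,
and the need for this order has confined the method to special cases.
We ask what the first stage must lose when the order is unknown, and we find the exact answer.
Put $c=(2-1/\alpha)^{\alpha/(\alpha-1)}$, so that $2<c<e$.
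The bound can be optimized within a factor $c/2+\varepsilon$ in polynomial time,
and the factor $c/2-\varepsilon$ is NP-hard.
Hence fixed-speed guarantees proved against this bound carry over to speed scaling
with a loss below $1.36$ for all $\alpha$, and below $1.08$ for $\alpha=3$.
This gives a constant factor for two-processor jobs on any number of dedicated processors,
which Kononov and Kovalenko left open.
For two variants of the dedicated problem the approximability threshold is exactly $c$.
\end{abstract}

\section{Introduction}

A set of jobs $\mathcal J=\{1,\dots,n\}$ has to be executed on $m$ speed scalable processors.
Job $j$ has work $V_j>0$ and a positive integer weight $w_j$.
We use the three job types studied by Kononov and Kovalenko~\cite{KK}.
A \emph{rigid} job needs any $size_j$ processors simultaneously.
A \emph{single mode} job needs a prescribed nonempty set $fix_j$ of dedicated processors.
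For a \emph{moldable} job the scheduler picks any number of processors up to $\delta_j$.

A job that uses $m_j$ processors puts work $W_j=V_j/m_j$ on each of them, and they run it at
a common speed. The power at speed $s$ is $s^\alpha$, where $\alpha>1$ is a fixed rational number.
By convexity the speed of a job may be taken constant in time.
So a job of duration $p_j$ consumes energy $b_jp_j^{-\beta}$,
where $b_j=m_jW_j^\alpha$ and $\beta=\alpha-1$.
We minimize $\sum w_jC_j$ over schedules with total energy at most $E$.
Preemptions, release dates $r_j$ and precedence constraints $i\prec j$ are present only when stated.
Scaling the time axis by $\lambda$ multiplies the completion times by $\lambda$
and the energy by $\lambda^{-\beta}$.

We also consider two variants of the single mode problem with weaker synchronization.
Both keep one speed per job.
In the \emph{asynchronous} variant, job $j$ has a non-preemptive operation of length $p_j$ on each
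processor of $fix_j$. These operations need not be simultaneous, and the job ends with the last of them.
In the \emph{time-sharing} variant, job $j$ receives at time $t$ the same share $x_j(t)$ of all its
processors. The shares on each processor sum to at most one, and the job ends when
$\int x_j\,dt$ reaches $p_j$.

The algorithms of~\cite{KK} have two stages. The first one minimizes a lower bound over the
durations, and the second one schedules jobs of these durations.
The first stage solves a convex program written for one order of the jobs,
so it is applied where the best order can be identified in advance.
This suggests the following question.
\emph{How well can the durations be chosen in polynomial time when no order is known?}
The answer is expressed through the numbers
$$
q=\frac{\alpha}{\alpha-1},\qquad
c=\Big(1+\frac1q\Big)^{q}=\Big(2-\frac1\alpha\Big)^{\frac{\alpha}{\alpha-1}}.
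$$
Note that $1/q+1/\alpha=1$ and $1/\beta=q-1$.
As $\alpha$ grows from $1$ to $\infty$, the number $c$ decreases from $e$ to $2$.
It equals $2.25$ for $\alpha=2$ and $2.151\ldots$ for $\alpha=3$.

Irrational powers can be evaluated to any relative precision in polynomial time.
The resulting errors are absorbed in $\varepsilon$ by a slight stretching of time,
and we do not mention them again.

\section{Previous Research}

Kononov and Kovalenko~\cite{KK} (see also the journal paper~\cite{KZ}) considered unit weights.
They obtained ratio $2$ for rigid jobs with $size_j\le m/2$ and equal $W_j$,
and for moldable jobs with equal works.
On two dedicated processors their ratios are $2^{q+1}$ without preemptions and $2^{q}$ with preemptions.
They asked for a constant ratio for two-processor jobs on an arbitrary number of processors.
We know of no published answer.

Bampis et al.~\cite{BCLLMZ} studied MapReduce jobs under an energy budget.
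They too wrote a convex program for a given order, and they tested it experimentally.
Their proven guarantees come from cutting every task of an interval-indexed linear program at a
fixed fraction $\theta$ of its work. For the concurrent open shop this gives, up to $\varepsilon$,
the ratio $\min_\theta\theta^{-q}(1-\theta)^{-1}=(q+1)c$, which is $5.38$ for $\alpha=3$.
This ratio and the two dedicated ratios of~\cite{KK} tend to infinity as $\alpha\to1$.

For one processor, Megow and Verschae~\cite{MV} gave an approximation scheme by a reduction
to fixed-speed scheduling with a concave cost; see also~\cite{HHS}.
Carrasco et al.~\cite{CIS} obtained constant ratios on one processor with precedence constraints.
The number $1+1/q$ also arises on one processor, by evaluating the guarantee of Schulz and
Verschae~\cite{SV} for concave costs at the cost $t^{1/q}$.
For the makespan, Felber and Meyerson~\cite{FM} observed that an energy constraint can often be
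appended to a known relaxation without loss. Theorem~\ref{th:hard} below shows that this fails for
the standard relaxation of total completion time.

We turn to fixed speeds. Many algorithms are analyzed against the inequalities of
Queyranne~\cite{Q}; see, e.g., \cite{HSSW,MQS}.
Gandhi et al.~\cite{GHKS} obtained ratio $7.682$ for non-preemptive two-processor jobs.
Truncating and stretching a fractional schedule gives ratio $2+\varepsilon$ for a wide class of
preemptive problems~\cite{QS,LLM}.
For the concurrent open shop, ratio $2-\varepsilon$ was excluded by Bansal and Khot~\cite{BK} under
the Unique Games Conjecture, and by Sachdeva and Saket~\cite{SS} under $\mathrm{P}\ne\mathrm{NP}$.

\subsubsection*{Our results.}
We prove that the approximability threshold of the first stage is exactly $c/2$
(Theorems~\ref{th:hard} and~\ref{th:first}).
The algorithm replaces Queyranne's inequalities by a family that is jointly convex in the energies and
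the completion times and involves no order. Up to $\varepsilon$, we obtain the following ratios,
for arbitrary works and weights and without exceeding the budget:
\begin{itemize}
\item $1.796\,kc$ for single mode jobs with $|fix_j|\le k$ on any number of processors,
which is below $9.77$ for $k=2$ and every $\alpha$;
\item $c$ for preemptive single mode jobs with $|fix_j|\le2$ on any number of processors,
where $2^q>c$ was known for two processors;
\item $c$ for the concurrent open shop of~\cite{BCLLMZ}, in place of $(q+1)c$;
\item $2c$, $3c$ and $4c$ under release dates and precedence constraints, for single-processor jobs,
rigid jobs with $size_j\le\lceil m/2\rceil$ and moldable jobs, respectively;
\item $c$ for the asynchronous and time-sharing variants, which is optimal unless
$\mathrm{P}=\mathrm{NP}$.
\end{itemize}
Among these ratios we claim optimality only in the last item.
The second stages in Sections~\ref{sec:rigid} and~\ref{sec:np} adapt known fixed-speed techniques.
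The new part is the choice of durations.

\section{Lower Bound and Durations of Jobs}\label{sec:lb}

We describe the processors by resources of unit capacity.
A running job $j$ holds the share $a_{uj}\in[0,1]$ of resource $u$.
For single mode jobs each processor $u$ is a resource, with $a_{uj}=1$ if $u\in fix_j$ and
$a_{uj}=0$ otherwise. For rigid jobs there is one resource, and $a_{uj}=size_j/m$.
Let $LB$ be the optimum of the following program in the durations $p_j>0$ and the
midpoints $M_j=C_j-p_j/2$:
\begin{gather}
\sum_{j\in\mathcal J} w_j\Big(M_j+\frac{p_j}2\Big)\to\min,\label{obj}\\
\sum_{j\in\mathcal J} b_jp_j^{-\beta}\le E,\label{energy}\\
M_j\ge r_j+\frac{p_j}2\quad(j\in\mathcal J),\qquad
M_j\ge M_i+\frac{p_i+p_j}2\quad(i\prec j),\label{time}\\
\sum_{j\in S}a_{uj}p_jM_j\ge\frac12\Big(\sum_{j\in S}a_{uj}p_j\Big)^2
\quad\text{for all } u \text{ and } S\subseteq\mathcal J.\label{quey}
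\end{gather}

Constraints~(\ref{quey}) are Queyranne's inequalities. To see that they hold in a non-preemptive
schedule, let $h(t)\le1$ be the share of $u$ held by the jobs of $S$ at time $t$.
Then~(\ref{quey}) reads $\int t\,h\,dt\ge\frac12(\int h\,dt)^2$, which is true because
moving the mass of $h$ to the left decreases the first integral.
In an asynchronous schedule $M_j$ is at least the midpoint of every operation of $j$,
so~(\ref{quey}) holds there too. Thus $LB$ is a lower bound in both cases.

For fixed $p$ the program is linear, and we denote its optimum by $LB(p)$.
With one resource the vertices of~(\ref{quey}) correspond to the orders of the jobs~\cite{Q}.
Substituting a vertex into~(\ref{obj})--(\ref{energy}) gives exactly the convex program for rigid
jobs in~\cite{KK}. When both $p$ and $M$ vary, constraints~(\ref{quey}) are not convex.

\subsection{NP-hardness}

\begin{theorem}\label{th:hard}
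Fix $\alpha>1$ and $\varepsilon>0$. For single mode jobs it is NP-hard to approximate $LB$ within
$c/2-\varepsilon$. It is NP-hard to approximate the asynchronous variant or the time-sharing variant
within $c-\varepsilon$. This holds even if $w_j=W_j=1$ and all sets $fix_j$ have the same size.
\end{theorem}

\noindent\textbf{Proof.}
We use the following theorem of Guruswami and Lee~\cite{GL}.
For any integers $Q,r\ge2$ and any $\zeta>0$, given a $Qr$-uniform hypergraph on $n$ vertices,
it is NP-hard to distinguish two cases.
\begin{itemize}
\item[] \emph{Positive case:} the vertices can be colored with $r$ colors so that every hyperedge has
at least $Q-1$ vertices of each color.
\item[] \emph{Negative case:} every set of at least $\zeta n$ vertices contains a hyperedge.
\end{itemize}
Take a large constant $r$, and put $Q=r^2$ and $\zeta=1/r^2$. The hyperedges have size $K=r^3$.
Below, $o(1)$ denotes quantities that depend only on $r$ and $\alpha$ and vanish as $r\to\infty$.

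As in~\cite{BK,SS}, vertices become jobs and hyperedges become processors.
The set $fix_j$ consists of the hyperedges containing $j$, padded with private processors
so that all these sets have the same size $D\ge1$.
Put $w_j=W_j=1$ and $E=Dn$. The energy constraint becomes $\sum_jp_j^{-\beta}\le n$.

Firstly, consider the positive case. A hyperedge has at most $K-(r-1)(Q-1)<r^2+r$ vertices of any one color.
Put
$$
\pi_i=\Big(\frac{r-i+1}{r}\Big)^{-1/\alpha}\quad(i=1,\dots,r),\qquad
\sigma=\frac1r\sum_{i=1}^r\Big(\frac ir\Big)^{1/q}=\frac{q}{q+1}+o(1).
$$
For each of the $r$ cyclic shifts $s$ of the colors we build a schedule with $r$ consecutive rounds.
Round $i$ has length $(r^2+r)\pi_i$ and executes the jobs of the $i$-th color, with duration $\pi_i$ each.
In the time-sharing variant these jobs get the share $1/(r^2+r)$.
In the asynchronous variant every processor executes its operations one after another.

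Let $F_s$ be the total completion time of this schedule and let $G_s=\frac1n\sum_jp_j^{-\beta}$.
Every job lies in every round for exactly one shift. Hence the average of $G_s$ is
$\frac1r\sum_i\pi_i^{-\beta}=\sigma$, and the average of $F_s$ is at most
$$
n(r^2+r)\sum_{i=1}^r\pi_i\,\frac{r-i+1}{r}=\Big(1+\frac1r\Big)nK\sigma .
$$
Scaling time by $G_s^{1/\beta}$ meets the budget exactly and gives the value $F_sG_s^{1/\beta}$.
The smallest of these values is at most their geometric mean.
By the AM--GM inequality, applied to $F_s$ and to $G_s$, it is therefore at most
\begin{equation}\label{yes}
\Big(1+\frac1r\Big)nK\sigma^{1+1/\beta}=\Big(1+\frac1r\Big)nK\sigma^q=(1+o(1))\,\frac{nK}{c}.
\end{equation}
This bounds the optima of both variants, and hence also $LB$.

Secondly, consider the negative case. Given a feasible solution of (\ref{obj})--(\ref{quey}),
put $N_j=2M_j/K$. Given a feasible schedule of either variant, put $N_j=C_j/K$.
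In both situations every hyperedge $S$ satisfies
$$
\max_{j\in S}N_j\ge\frac1K\sum_{j\in S}p_j\ge\min_{j\in S}p_j .
$$
In the first situation this follows from~(\ref{quey}), and in the second one from the load of
processor $S$. So for every $x>0$ the set $\{j: N_j\le x<p_j\}$ contains no hyperedge and has fewer
than $n/r^2$ elements. Consequently,
$$
\sum_jN_j\ge\int_0^r|\{j:N_j>x\}|\,dx
\ge\int_0^r\Big(|\{j:p_j>x\}|-\frac n{r^2}\Big)dx=\sum_j\min\{p_j,r\}-\frac nr .
$$
The budget gives $\sum_j\min\{p_j,r\}^{-\beta}\le n(1+r^{-\beta})$.
By Jensen's inequality, $\sum_j\min\{p_j,r\}\ge n(1+r^{-\beta})^{-1/\beta}$.
Thus $\sum_jN_j\ge(1-o(1))n$.

It follows that $LB\ge(1-o(1))nK/2$ and that the optima of both variants are at least $(1-o(1))nK$.
Comparison with~(\ref{yes}) for a sufficiently large $r$ completes the proof. \qed

\subsection{Approximation Algorithm}\label{sec:first}

We replace Queyranne's inequalities by another family.
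Write $z_+=\max\{z,0\}$ and $v(S)=\sum_{j\in S}v_j$.
For numbers $v_j\ge0$, $M_j>0$ and $T>0$ consider the inequality
\begin{equation}\label{new}
\sum_{j\in\mathcal J}v_j\,(T-M_j)_+^q\le\frac{T^{q+1}}{q+1}.
\end{equation}

\begin{lemma}\label{lem}
{\rm(a)} If $\sum_{j\in S}v_jM_j\ge v(S)^2/2$ for all $S$, then~(\ref{new}) holds for all $T>0$.

\noindent{\rm(b)} Let $v(S)>0$, $\mu=\sum_{j\in S}v_jM_j/v(S)$ and $\eta\ge0$.
If~(\ref{new}) holds for some $T$ with $(q+1)\mu\le T\le(1+\eta)(q+1)\mu$, then
$$
\sum_{j\in S}v_jM_j\ge \frac{v(S)^2}{(1+\eta)c}.
$$
\end{lemma}

\noindent\textbf{Proof.}
(a) For $\tau>0$ take $S=\{j:M_j<\tau\}$. Then
$$
\sum_jv_j(\tau-M_j)_+\le\tau v(S)-\frac{v(S)^2}2\le\frac{\tau^2}2 .
$$
Multiply by $q(q-1)(T-\tau)^{q-2}$, which is positive and integrable on $(0,T)$ since $q>1$,
and integrate over this interval. Two integrations by parts turn $(\tau-M_j)_+$ into $(T-M_j)_+^q$
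and $\tau^2/2$ into $T^{q+1}/(q+1)$.

(b) Divide~(\ref{new}) by $T^q$, drop the jobs outside $S$ and apply Jensen's inequality. We get
$v(S)(1-\mu/T)^q\le T/(q+1)\le(1+\eta)\mu$.
Since $(1-\mu/T)^q\ge(q/(q+1))^q=1/c$, we have $v(S)\le(1+\eta)c\mu$, as claimed. \qed

\medskip
Now we take $y_j=p_j^{-\beta}$ as variables, so that $b_jy_j$ is the energy of job $j$ and
$p_j=y_j^{1-q}$. Constraint~(\ref{energy}) becomes linear.
The objective~(\ref{obj}) and constraints~(\ref{time}) are convex, because $p_j$ is convex in $y_j$.
With $v_j=a_{uj}p_j$, inequality~(\ref{new}) becomes
\begin{equation}\label{conv}
\sum_{j\in\mathcal J}a_{uj}\,\frac{(T-M_j)_+^q}{y_j^{\,q-1}}\le\frac{T^{q+1}}{q+1}.
\end{equation}
The function $y\,(z/y)_+^q$ is the perspective of the convex function $z_+^q$.
So the left side of~(\ref{conv}) is jointly convex in $(y,M)$.
This is the reason for the exponent $q$.

Next we make the program finite. Let $\ell=\frac12\min_j(b_j/E)^{1/\beta}$.
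Let $H$ be twice the value of a schedule that waits for the last release date and then runs the jobs
one at a time with energy $E/n$ each.
By~(\ref{energy}), (\ref{time}) and $w_j\ge1$, all $p_j$ and $M_j$ in an optimal solution
$(p^*,M^*)$ of (\ref{obj})--(\ref{quey}) lie in $[\ell,H]$.
The number $\log(H/\ell)$ is polynomial in the input size.

Fix $0<\eta\le1/4$. Our convex program consists of (\ref{obj})--(\ref{time}),
the bounds $p_j,M_j\in[\ell/2,2H]$, and constraints~(\ref{conv}) for every resource $u$ and every
power $T$ of $1+\eta$ in $[\ell/2,\,4(q+1)H]$. It has polynomially many constraints.

By Lemma~\ref{lem}(a), the point $(p^*,M^*)$ satisfies~(\ref{conv}) for all $T>0$.
Applying this at $T/(1+\eta)^2$ shows that the point $((1+\eta)p^*,(1+\eta)^2M^*)$
satisfies~(\ref{conv}) with the right side divided by $1+\eta$.
This point lies well inside the box, uses energy at most $E/(1+\eta)^\beta$,
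and satisfies~(\ref{time}) with slack at least $\eta\ell/2$.
On the box all our functions have Lipschitz constants of polynomial bit length.
So the feasible points of value at most $(1+\eta)^3LB$ contain a ball whose radius has polynomial
bit length, and the ellipsoid method~\cite{GLS} finds such a point $(p,M)$ in polynomial time.

Finally, put $\kappa=(1+\eta)c/2>1$ and return $(p,\kappa M)$.
Every mean $\mu$ in Lemma~\ref{lem}(b) lies in $[\ell/2,2H]$, so a suitable $T$ occurs in the program.
Hence the returned point satisfies~(\ref{quey}).
It satisfies~(\ref{energy}) because $p$ is unchanged, and~(\ref{time}) because $\kappa>1$.
Its value is at most $(1+\eta)^4\frac c2LB$. We have proved the following.

\begin{theorem}\label{th:first}
A feasible solution of (\ref{obj})--(\ref{quey}) of value at most $(1+\varepsilon)\frac c2LB$
can be computed in time polynomial in the input size and $1/\varepsilon$.
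\end{theorem}

\begin{corollary}\label{cor:transfer}
Suppose that a polynomial algorithm schedules jobs of any given durations $p$ with
$\sum w_jC_j\le\rho\,LB(p)$. Then the problem with speed scaling and an energy budget has a
$(1+\varepsilon)\rho\,c/2$-approximation algorithm.
\end{corollary}

In the sequel $(p,M)$ is the solution from Theorem~\ref{th:first} and $Z$ is its value.
Constraint~(\ref{quey}) for $S=\{i:M_i\le t\}$ gives the usual load bound (cf.~\cite{HSSW})
\begin{equation}\label{load}
\sum_{i:\,M_i\le t}a_{ui}p_i\le2t\qquad\text{for all } u \text{ and } t>0.
\end{equation}

\section{Rigid and Moldable Jobs}\label{sec:rigid}

In this section release dates and precedence constraints are allowed.
We begin with rigid jobs that satisfy $size_j\le\Delta$.
Following Munier, Queyranne and Schulz~\cite{MQS}, we number the jobs in non-decreasing order of $M_j$.
By~(\ref{time}) this order respects the precedence constraints.
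Put $S_0=0$. For $j=1,\dots,n$ let
$$
R_j=\max\big\{S_{j-1},\ r_j,\ \max_{i\prec j}C_i\big\},
$$
and start job $j$ at the first moment $S_j\ge R_j$ at which $size_j$ processors are free.

Call a moment \emph{full} if more than $m-\Delta$ processors are busy.
Let $I(t)$ be the measure of the moments before $t$ that are not full.
All moments of $[R_j,S_j)$ are full, so
$$
I(S_j)=I(R_j)\le\max\big\{I(S_{j-1}),\ r_j,\ \max_{i\prec j}(I(S_i)+p_i)\big\}.
$$
By~(\ref{time}) we have $r_j\le M_j$, and $2M_i+p_i\le2M_j$ for $i\prec j$.
Induction gives $I(S_j)\le2M_j$.

Only jobs $i<j$ run before $S_j$, and $\sum_{i<j}size_i\,p_i\le2mM_j$ by~(\ref{load}).
So the full moments before $S_j$ have measure at most $2mM_j/(m-\Delta+1)$. Altogether,
$$
C_j\le2M_j+p_j+\frac{2m}{m-\Delta+1}M_j\le2\Big(1+\frac m{m-\Delta+1}\Big)\Big(M_j+\frac{p_j}2\Big).
$$
The value of the schedule is thus at most $4Z$ for $\Delta=1$, and at most $6Z$ for
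$\Delta=\lceil m/2\rceil$.

A moldable job at speed $s$ has energy $V_js^\beta$ and total processor time $V_j/s$,
whatever number of processors it uses.
We describe it in the program as a rigid job of size $\delta_j$, with $p_j=V_j/(\delta_js)$.
Its true duration is at least $p_j$ and its total processor time is $\delta_jp_j$.
Hence the true midpoints satisfy (\ref{time}) and~(\ref{quey}), we have $C_j\ge M_j+p_j/2$,
and $LB$ remains a lower bound.

As in~\cite{KK}, we give job $j$ exactly $\min\{\delta_j,\lceil m/2\rceil\}$ processors.
We keep its speed, so its duration is at most $2p_j$.
The above argument now gives $I(S_j)\le4M_j$ and $C_j\le8M_j+2p_j$,
so the value is at most $8Z$. This yields the next theorem.

\begin{theorem}
With release dates, precedence constraints and an energy budget, $\sum w_jC_j$ can be approximated in
polynomial time within $2c+\varepsilon$ for single-processor jobs, within $3c+\varepsilon$ for rigid
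jobs with $size_j\le\lceil m/2\rceil$, and within $4c+\varepsilon$ for moldable jobs.
\end{theorem}

\section{Single Mode Multiprocessor Jobs}

From now on there are no release dates or precedence constraints.
The number of processors is part of the input.

\subsection{Non-preemptive Instances}\label{sec:np}

Let $|fix_j|\le k$. We use geometric batches with a random offset and mirroring,
a technique known from sum coloring~\cite{HKS,GHKS}.
Put $\gamma=3.6$, take $\xi$ uniformly in $[0,1)$, and let $t_l=\gamma^{l+\xi}$ for $l\in\mathbb Z$.
Batch $l$ consists of the jobs with $t_{l-1}<M_j\le t_l$.
By~(\ref{load}) it puts load at most $2t_l$ on each processor.

We schedule a batch greedily: whenever all processors of some waiting job are free, such a job is started.
Until a job is completed, one of its at most $k$ processors is always busy.
So the batch fits into a window of length $2kt_l$.
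We place these windows consecutively. Window $l$ starts at $\sum_{i<l}2kt_i=2kt_l/(\gamma-1)$,
and its center is $kt_l\frac{\gamma+1}{\gamma-1}$.

In each window we take the better of the greedy schedule and its mirror image.
The two midpoints of a job are symmetric about the center. Hence
\begin{equation}\label{batch}
\sum_jw_jC_j\le\sum_jw_j\Big(k\,\frac{\gamma+1}{\gamma-1}\,t_{l(j)}+\frac{p_j}2\Big),
\end{equation}
where $l(j)$ is the batch of job $j$.
The variable $\log_\gamma(t_{l(j)}/M_j)$ is uniform on $[0,1)$,
so the expectation of $t_{l(j)}$ is $M_j(\gamma-1)/\ln\gamma$.
Since $(\gamma+1)/\ln\gamma<3.5912$, the right side of~(\ref{batch}) has expectation at most $3.5912\,kZ$.

Scaling all $t_l$ down until one of them equals some $M_j$ keeps the batches
and does not increase the right side of~(\ref{batch}). So it suffices to try $n$ offsets.
Taking a small $\varepsilon$ in Theorem~\ref{th:first}, we arrive at the following result.

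\begin{theorem}
Problem $P|fix_j,\,|fix_j|\le k,\,energy|\sum w_jC_j$ has a deterministic polynomial algorithm with
ratio $1.796\,kc$.
\end{theorem}

For $k=2$ this answers the question of~\cite{KK}.
The ratio is below $7.73$ for $\alpha=3$ and below $9.77$ for every $\alpha$.

\subsection{Asynchronous Instances}

Let every processor execute its operations without idle time in non-decreasing order of $M_j$.
By~(\ref{load}) we have $C_j\le2M_j$, so the value is at most $2Z$.

In the concurrent open shop of~\cite{BCLLMZ} every operation has its own work and its own speed.
There we treat the operations as single-processor jobs and replace~(\ref{obj}) by
$\sum_gw_g\max_{j\in g}(M_j+p_j/2)$, where $g$ runs over the original jobs.
This objective is convex, non-decreasing and homogeneous of degree one in the numbers $M_j+p_j/2$.
It lies between their maximum and $\sum_g w_g$ times their maximum.
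Section~\ref{sec:first} uses nothing else about the objective, so Theorem~\ref{th:first}
and the bound $2Z$ remain valid.

\begin{theorem}\label{th:async}
The asynchronous variant and the concurrent open shop with individual speeds have polynomial
$(c+\varepsilon)$-approximation algorithms.
\end{theorem}

Here the second stage has $\rho=2$. By Theorem~\ref{th:hard}, the factor $c/2$ in
Corollary~\ref{cor:transfer} therefore cannot be reduced by any method, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Preemptive and Time-sharing Instances}

Both models are described by a polytope $\mathcal P\subseteq[0,1]^n$ of admissible rate vectors $x(t)$.
For time-sharing, $\mathcal P=\{x\ge0:\ \sum_{j:\,u\in fix_j}x_j\le1\text{ for all }u\}$.
For preemptive jobs, $\mathcal P$ is the convex hull of the incidence vectors of job sets with pairwise
disjoint $fix_j$. In both cases $\mathcal P$ is closed under decreasing coordinates towards zero.

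We assume that linear functions can be optimized over $\mathcal P$ in polynomial time.
This holds for time-sharing. It holds for preemptive jobs with $|fix_j|\le2$,
where it is the maximum weight matching problem (a single-processor job is a pendant edge).
Then we can also separate over $\mathcal P$ and write its points as convex combinations of vertices
in polynomial time~\cite{GLS}. Such a combination turns a rate vector held during an interval into a
preemptive schedule of that interval.

Constraints~(\ref{quey}) do not capture $\mathcal P$, so we use an interval-indexed program.
As in~\cite{QS,LLM,BCLLMZ}, we truncate all jobs at a common fraction $\theta$.
The new step is inequality~(\ref{hardy}), which controls the energy over all $\theta$ together.

Let $t_0=0$ and $t_l=\ell(1+\eta)^{l-1}$ for $l=1,\dots,L$, where $t_L\ge H$ and $\ell,H$ are as in
Section~\ref{sec:first}. The variable $z_{jlh}\ge0$, for $1\le l,h\le L$, is the fraction of job $j$
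done in $(t_{l-1},t_l]$ at the speed for which the whole job would last $t_h$. We solve
\begin{gather*}
\sum_{j,l,h}w_jt_lz_{jlh}\to\min,\\
\sum_{l,h}z_{jlh}=1\quad(j\in\mathcal J),\qquad
\sum_{j,l,h}b_jt_h^{-\beta}z_{jlh}\le E':=(1+\eta)^\beta E,\\
\Big(\sum_ht_hz_{jlh}\Big)_{j\in\mathcal J}\in(t_l-t_{l-1})\,\mathcal P\quad(l=1,\dots,L).
\end{gather*}
Any feasible schedule of value at most $H$ has $\ell\le p_j\le C_j\le H$.
Rounding each $p_j$ down to a grid point gives a feasible $z$ in which $z_{jlh}>0$ implies
$t_l\le(1+\eta)C_j$. So the optimum $Z'$ of the program is at most $(1+\eta)OPT$.

Take an optimal $z$. For each job $j$ divide $(0,1]$ into left-open intervals of lengths $z_{jlh}$,
in non-decreasing order of $l$. On the interval of $(l,h)$ put $\tau_j(\theta)=t_l$ and $d_j(\theta)=t_h$.
Define
$$
p_j(\theta)=\int_0^\theta d_j(\varphi)\,d\varphi,\qquad
F(\theta)=\sum_jw_j\tau_j(\theta),\qquad
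\Phi(p)=\Big(\sum_jb_jp_j^{-\beta}\Big)^{-1/\beta}.
$$
Give job $j$ the rate $\sum_ht_hz_{jlh}/(t_l-t_{l-1})$ in the $l$-th time interval.
By time $\tau_j(\theta)$ it has received processing time at least $p_j(\theta)$.
So the durations $p(\theta)$ admit a schedule of value at most $F(\theta)$,
and its energy is $\Phi(p(\theta))^{-\beta}$.
After we scale time to make the energy equal to $E$, the value is at most
\begin{equation}\label{value}
\frac{F(\theta)}{E^{1/\beta}\,\Phi(p(\theta))}.
\end{equation}

The numerator has integral $Z'$ over $(0,1]$. We now integrate the denominator.
Put $g(\varphi)=\Phi(d(\varphi))$. The energy constraint says that $\int_0^1g^{-\beta}\,d\varphi\le E'$.
The function $\Phi$ is a multiple of a power mean with negative exponent,
so it is concave and homogeneous of degree one.
By Jensen's inequality, $\Phi(p(\theta))\ge\int_0^\theta g\,d\varphi$, and therefore
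$$
\int_0^1\Phi(p(\theta))\,d\theta\ge\int_0^1(1-\varphi)\,g(\varphi)\,d\varphi .
$$
H\"older's inequality with exponents $q$ and $\alpha$ gives
$$
\frac q{q+1}=\int_0^1\big((1-\varphi)g\big)^{1/q}\big(g^{-\beta}\big)^{1/\alpha}d\varphi
\le\Big(\int_0^1(1-\varphi)g\,d\varphi\Big)^{1/q}(E')^{1/\alpha}.
$$
Raising this to the power $q$ and using $q/\alpha=1/\beta$, we obtain
\begin{equation}\label{hardy}
\int_0^1E^{1/\beta}\,\Phi(p(\theta))\,d\theta\ge\frac1{(1+\eta)c}.
\end{equation}

Hence for some $\theta$ the ratio~(\ref{value}) is at most $(1+\eta)cZ'\le(1+\eta)^2c\,OPT$.
The function $F$ is constant on each of polynomially many left-open intervals,
and $\Phi(p(\theta))$ increases with $\theta$.
So it suffices to try the right ends of these intervals. This proves the last theorem.

\begin{theorem}\label{th:pmtn}
The time-sharing variant and problem $P|fix_j,\,|fix_j|\le2,\,pmtn,\,energy|\sum w_jC_j$
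have polynomial $(c+\varepsilon)$-approximation algorithms.
\end{theorem}

The threshold looks simpler when the energy is added to the objective instead of being bounded.
Take a schedule with weighted completion time $F$ and energy $G$.
Scaled to the budget, it has value $FG^{1/\beta}/E^{1/\beta}$.
Scaled optimally for the sum, it has value $\min_\lambda(\lambda F+\lambda^{-\beta}G)$,
which equals $(FG^{1/\beta})^{1/q}$ times a constant depending only on $\alpha$.
So ratio $\rho$ for the budget problem is equivalent to ratio $\rho^{1/q}$ for the sum,
and $c^{1/q}=2-1/\alpha$. We combine this with Theorems~\ref{th:hard}, \ref{th:async} and~\ref{th:pmtn}.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, the approximability threshold of the asynchronous and time-sharing
variants is exactly $(2-1/\alpha)^{\alpha/(\alpha-1)}$ under an energy budget,
and exactly $2-1/\alpha$ for weighted completion time plus energy.
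\end{corollary}

\section*{Conclusion}

The two-stage method does not need an order of the jobs.
Choosing the durations without one costs a factor $\frac12(2-1/\alpha)^{\alpha/(\alpha-1)}<e/2$,
and no polynomial algorithm does better in general unless $\mathrm{P}=\mathrm{NP}$.
In particular, all the resulting guarantees stay bounded as $\alpha\to1$.

Our hardness proof uses jobs that occupy many processors at one common speed.
It does not determine the thresholds for two-processor jobs, with or without preemptions,
or for the concurrent open shop with individual speeds.
The algorithm of Theorem~\ref{th:pmtn} may compress time, and we do not know whether its ratio
can be kept in the presence of release dates.

\end{document}
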